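# The Optimal Large-Network Throughput of Distributed Channel Access with Imperfect Spectrum Sensing Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the genie-aided benchmark for distributed spectrum access. Identical secondary users (SUs) each sense at most $M$ channels with independent errors and transmit on at most $K$ of those sensed idle. Channel states are independent across channels and slots, all statistics are known, and collisions earn nothing. We prove that, for $M=2000$ and $K=21$, no algorithm approximates the optimal throughput per SU in the large-network limit. The idle probabilities, the sensing error probabilities and the accuracy are part of the input, and the hard instances have false-alarm probability close to one. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick. In contrast, the limit is computable when any two SUs may sense at most one common channel. We also prove that clusters of bounded size suffice for any fixed accuracy, but that for the above $M$ and $K$ their size has no computable bound.

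**Keywords:** Multi-user channel sensing and access · Genie-aided rule · Uncomputability

## 1 Introduction

In a cognitive radio network, secondary users (SUs) look for channels that the primary users have left idle. Hardware limits how many channels an SU can sense and use, and its sensor makes mistakes. Without a central agent, it must also avoid the other SUs without seeing their readings. A learning policy for this task is judged by its regret against a genie-aided rule, which knows the channel statistics. A regret bound therefore certifies good throughput only when the genie-aided rule is itself optimal.

Several genie-aided rules are in use. When each SU senses one channel without error, the SUs take the best channels, one each, and logarithmic regret is attainable [2,3]. A single SU with imperfect sensing of several channels is treated in [4,5]. Xu, Zhang, Yan and Wang [1] combine these settings and let each of several SUs sense $M$ channels and access $K$. For $K=1$ they propose an explicit genie-aided rule with disjoint sensing sets. That rule is not always optimal, and overlapping sets can do better (Sect. 5). This leaves open what a distributed network can achieve at best.

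Related optimization problems are known to be hard. Tan and Le [6] study overlapping channel assignment as a nonlinear integer program. Assigning heterogeneous sensors for cooperative sensing is strongly NP-hard [7], and general team decision problems are NP-hard [8]. Such results do not exclude a formula for large networks of identical SUs, since an assignment problem often becomes a linear program when every item is replicated many times.

Stronger impossibility results have recently appeared in other fields. Bowen, Chapman, Lubotzky and Vidick [9,10] proved that the value of a *subgroup test* cannot be approximated by any algorithm. This was used to show that the regularity lemma for bounded-degree graphs has no computable bound [11] and that quantum capacity is uncomputable [12]. See also [13] for the capacity of Gaussian networks. Like [11,12], we use the theorem of [9,10] as a black box.

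We call the optimal throughput per SU, in the limit of many copies of a network, its *capacity*. For the model of [1], with independent channels and independent sensing errors, we prove the following.

1. If any two SUs may sense at most one common channel, the capacity is computable (Theorem 1).
2. Without this restriction, for $M=2000$ and $K=21$, approximating the capacity to a requested accuracy is equivalent to the halting problem (Theorem 2). This is a worst-case statement. The sensing error probabilities are part of the input, and our instances have false-alarm probability close to one.
3. Every network can be run as independent clusters of bounded size with an arbitrarily small loss per SU. For the same $M$ and $K$, no computable function bounds the size needed (Theorem 3).

The difficulty in Theorem 2 is that the model seems to have nowhere to store a computation. It has no memory, no coding, no prescribed topology and no adjustable payoff. All SUs have the same sensor, and a channel is described by one number. We choose these numbers so that throughput maximization alone makes the SUs take on prescribed roles and arrange themselves into a finite action of a free group.

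Section 2 gives the model. Section 3 treats restricted overlap and Sect. 4 arbitrary overlap. Section 5 contains a numerical example.

## 2 System Model and Problem Formulation

A network $\mathcal N$ has $U$ SUs and $N$ channels. In each slot, channel $i$ is idle ($S_i=1$) with probability $\theta_i$, independently across channels and slots. Different channels may have the same $\theta_i$.

SU $u$ senses a set $A_u$ of at most $M$ channels and finds a subset $Y_u$ idle. Given the states $S$, all readings are independent, with detection probability $P_d$ and false-alarm probability $P_f$. Put
$$q=1-P_f,\qquad a=1-P_d,\qquad f_i=q\theta_i+a(1-\theta_i),\qquad v_i=q\theta_i/f_i .$$
Thus a reading of channel $i$ is idle with probability $f_i$, and such a reading is correct with probability $v_i$.

SU $u$ transmits on at most $K$ channels of $Y_u$, chosen as a function of $Y_u$. We say that it *drops* the remaining channels $D_u\subseteq Y_u$. A *policy* consists of the sensing sets and these access functions. Its throughput is $\sum_iR_i$, where
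$$R_i=\Pr(S_i=1\text{ and exactly one SU transmits on }i).$$
Let $V(\mathcal N)$ be the largest throughput.

A scheme that uses past observations, acknowledgements, shared random seeds or messages sent between slots becomes a policy of the above form once we condition on them. Hence $tV(\mathcal N)$ is the largest expected reward in $t$ slots.

Let $n\mathcal N$ have $nU$ SUs and $n$ copies of each channel, with any SU free to sense any channel. The capacity is
$$C(\mathcal N)=\lim_{n\to\infty}\frac{V(n\mathcal N)}{nU}. \tag{1}$$

**Lemma 1.** *The limit in (1) exists and equals the supremum over $n$. Adding one SU increases $V$ by an amount in $[0,K]$. Adding one channel increases it by an amount in $[0,1]$.*

*Proof.* Policies for two networks can be run side by side. So $V$ is superadditive, and $V\le KU$, which gives the first claim by Fekete's lemma. An added SU or channel can be ignored. Deleting an SU destroys only its own successes. When a channel is deleted, its readings can be simulated from a shared seed, which preserves the reward of every other channel. The seed can then be fixed by averaging. ∎

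**Notation.** A quantity is *computable* if an algorithm, given rational data and a rational $\eta>0$, returns it to within $\eta$. We write $x_+=\max(x,0)$, and $e_j(\cdot)$ is the $j$th elementary symmetric polynomial. The *degree* $d_i$ of channel $i$ is the number of SUs that sense it.

## 3 Distributed Sensing and Access with Restricted Overlap

Call a policy *sparse* if any two SUs sense at most one common channel. This includes all policies with disjoint sensing sets. Define $C_1(\mathcal N)$ as in (1), using sparse policies only.

**Theorem 1.** *For all $M$ and $K$, the quantity $C_1(\mathcal N)$ is computable.*

*Proof.* A *rule* $r$ is a sequence of at most $M$ idle probabilities occurring in $\mathcal N$, together with an access function. For each *position* $(r,k)$, let $p(r,k)$ be the probability that the rule transmits on its $k$th channel when that channel is idle.

Fix an integer $d\ge1$. A *group* $g$ is a nonempty multiset of at most $d$ positions with a common idle probability $\theta_g$. Its value is $\theta_g$ times the probability that exactly one of a family of independent events, with probabilities $p(r,k)$ for $(r,k)\in g$, occurs.

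Let $L_d$ be the largest total value of the groups over nonnegative real multiplicities of rules and groups, subject to three constraints:

- there are at most $U$ rules;
- for each $\theta$, there are at most as many groups with $\theta_g=\theta$ as channels with that idle probability;
- each position $(r,k)$ occurs in the groups exactly as often as $r$ occurs.

This is a finite rational linear program. We claim that $L_d\le UC_1\le L_d+MU/d$.

Take a sparse policy for $n\mathcal N$. Given $S_i=1$, the SUs on channel $i$ act independently, because their other channels are disjoint. At most $nMU/d$ channels have degree above $d$. Delete them, and replace each reading of them by an independent coin with the same law. On every remaining channel the SUs still act independently with the same probabilities, so its reward is unchanged. Fixing the coins by averaging and dividing the counts by $n$ gives a feasible solution. This proves the upper bound.

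Conversely, multiply a rational optimal solution by a large $n$ that clears denominators. For each position, match the SUs holding it to its occurrences in the groups uniformly at random. A given SU receives the same channel twice with probability $O(1/n)$. Two given SUs share two channels with probability $O(1/n^2)$. So for some outcome, removing $O(1)$ SUs leaves a sparse policy with throughput $nL_d-O(1)$. ∎

## 4 Distributed Sensing and Access with Arbitrary Overlap

We first turn a Turing machine into a problem of assembling tiles. We then construct networks whose optimal policies must solve that problem.

### 4.1 From Subgroup Tests to Tiles

A *test* consists of a finite set $\mathcal G$ of generators, a finite set $W$ of elements of the free group on $\mathcal G$, and a family $\mathcal D$ of subsets of $W$. In a right action of the free group on a finite nonempty set $\Omega$, a point $x$ *passes* if $\{w\in W:xw=x\}\in\mathcal D$.

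**Fact** ([9, Theorem 7.3] with [10, Theorem 1.1]). *From a Turing machine one can compute a test and a rational $\delta>0$ with the following properties. If the machine halts, there is a finite action in which every point passes. If it does not halt, then in every finite action at least a fraction $\delta$ of the points fail.*

The tests in [9] are probability distributions over finitely many conditions of this kind. We have taken the conjunction of the conditions of positive probability, which preserves both properties.

The next construction keeps $M$ and $K$ independent of the test. Given a spanning tree $T$ and a base vertex, the *loop* of an oriented edge runs from the base vertex through $T$, across the edge, and back through $T$.

**Lemma 2.** *From a test one can compute a finite connected two-dimensional simplicial complex $B$, a spanning tree $T$, oriented edges $\epsilon_g$ $(g\in\mathcal G)$ and $\epsilon'_w$ $(w\in W)$ outside $T$, and disjoint 3-cycles $\Delta_w$ that are not boundaries of faces, such that the following hold. Here a* cell *is a face or one of the $\Delta_w$.*

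*(a) Each vertex lies in at most 14 edges and 16 cells. Each edge lies in at least one face and at most four cells.*

*(b) The loops of the $\epsilon_g$ form a free basis of $\pi_1(B)$. In this basis the loop of $\epsilon'_w$ is $w$.*

*(c) The cycle $\Delta_w$ consists of $\epsilon'_w$ and two edges of $T$.*

*Proof.* Take a connected simple graph $G$ of maximum degree at most three with a leaf $o$ and with exactly one edge outside a spanning tree for each generator. A path with triangles hanging from it by single edges will do. Let $P$ be a long path, whose vertices we call heights. Triangulate $G\times P$ with one diagonal in each square.

Represent $w$ by a closed walk $o=x_0,x_1,\dots,x_k=o$ with $k\ge2$ that visits $o$ only at its ends. Starting at a height $h$, follow
$$(x_0,h),(x_1,h),(x_1,h+1),(x_2,h+1),\dots,(x_k,h+k-1),$$
and return along $\{o\}\times P$. This is a simple cycle, of some length $\ell\ge4$. Use disjoint ranges of heights for different words.

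Along this cycle attach an annulus made of concentric cycles of lengths $\ell,\ell-1,\dots,3$. Join consecutive cycles by a zigzag strip of triangles in which each vertex has at most three neighbours on the other cycle. Let $\Delta_w$ be the innermost cycle.

In $G\times P$, a vertex lies in at most 11 edges and 12 faces, and an edge lies in at most three faces. Each adjoining strip adds at most three edges and four faces at a vertex, and one face at an edge of its boundary. This gives (a).

The complex deformation retracts to $G\times\{0\}$. Use $(o,0)$ as base vertex, and let the $\epsilon_g$ be the non-tree edges of $G\times\{0\}$. Let $T$ contain the tree of $G\times\{0\}$ and all vertical edges. In each annulus, add two edges of $\Delta_w$ and a path from $(o,h)$ to $\Delta_w$ that meets each concentric cycle once. Extend this to a spanning tree.

Let $\epsilon'_w$ be the third edge of $\Delta_w$. With the appropriate orientation, its loop deforms through the annulus to the loop that climbs to $(o,h)$, goes once around the attaching cycle, and descends. That loop represents $w$. ∎

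Orient the remaining edges of $B$ arbitrarily. Colour the edges greedily with *ranks* $\rho\in\{1,\dots,27\}$ so that edges with a common vertex have different ranks. A *label* is a pair $\lambda=(Z,\chi)$ with $Z\in\mathcal D$ and $\chi\in\{0,\dots,2|W|\}$. There are two kinds of tiles.

- A *link* is an edge with a label $\lambda=(Z,\chi)$ at its tail and a label $\lambda'=(Z',\chi')$ at its head. On an edge of $T$ we require $\lambda'=\lambda$. On $\epsilon'_w$ we require $\lambda'=\lambda$ if $w\in Z$, and $\chi'\ne\chi$ otherwise.
- A *hub* is a vertex with a label $\lambda=(Z,\chi)$, together with a choice, for each incident edge, of a link on that edge whose label at this vertex is $\lambda$.

A *port* is a link together with one of its two ends, and it has the rank of the edge. Each link owns two ports. Each hub owns one port for each incident edge, so its ports have distinct ranks.

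The *signals* of a tile are the faces containing its edge or vertex, together with $\Delta_w$ if $\Delta_w$ contains that edge or vertex and $w\in Z$. A hub has at most 16 signals, and a link has between one and four. If a link and a hub own a common port, every signal of the link is a signal of the hub.

A vector $\nu\ge0$ of tile multiplicities is *balanced* if each port is owned by equally many hubs and links. Let $|\nu|$ be the sum of its entries.

An *assembly* of a balanced integer vector attaches some of the links, at both of their ports, to hubs owning those ports. No port of a hub may be used twice. In addition, for each cell $\sigma$, the tiles with signal $\sigma$ must form connected components of at most six tiles. The assembly is *perfect* if all links are attached and all these components have exactly six tiles.

**Lemma 3.** *One can compute a rational $\delta'>0$ such that the following hold. If the machine halts, some nonzero balanced $\nu$ has a perfect assembly. If it does not halt, every assembly of every balanced $\nu$ leaves at least $\delta'|\nu|$ links unattached.*

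*Proof.* Suppose every point of $\Omega$ passes. Put $Z(x)=\{w\in W:xw=x\}$. The graph joining $x$ to $xw$ whenever $w\in W$ and $xw\neq x$ has degree at most $2|W|$. Let $\chi$ be a proper colouring of it.

For each $x$, place a hub with label $(Z(x),\chi(x))$ over each vertex. Over an edge whose loop is $\omega$, place a link from the hub of $x$ to the hub of $x\omega$. The boundary of a face is null-homotopic, so it lifts to disjoint cycles of three hubs and three links. The same holds for $\Delta_w$ at the points with $w\in Z(x)$. The assembly is perfect.

Now suppose that the machine does not halt, and take an assembly with $b$ unattached links. By balance, these can be joined to the free hub ports if we disregard the condition on components. The result is a covering of the graph of $B$, with links as edges.

Let $\Omega$ be the set of lifts of $T$. The label is constant on each lift, and $|\nu|/|\Omega|$ is the number of vertices plus edges of $B$. Each edge induces a permutation of $\Omega$. Let $g$ act by the permutation of $\epsilon_g$, and let $\pi_w$ be the permutation of $\epsilon'_w$.

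The $|\Omega|$ lifts of the boundary of a face, from a given starting vertex, have no link in common. So all but $b$ of them use only originally attached links. Each such lift is closed, since otherwise it would contain seven connected tiles with that signal. The same argument for $\Delta_w$ gives $\pi_w(x)=x$ for all but $b$ of the points with $w\in Z(x)$. If $w\notin Z(x)$, then $\pi_w(x)\ne x$ because the colours differ.

By Lemma 2(b), the loop of $\epsilon'_w$ can be transformed into a product of generator loops spelling $w$ by inserting and deleting backtracks and some number $k_w$ of face boundaries. Exhaustive search finds such a transformation. Each face move changes the endpoints of at most $b$ lifts. Hence $\pi_w(x)=xw$ for all but $k_wb$ points.

Thus all but $b\sum_w(k_w+1)$ points satisfy $\{w:xw=x\}=Z(x)\in\mathcal D$. By the Fact, $b\sum_w(k_w+1)\ge\delta|\Omega|$. ∎

### 4.2 From Tiles to Networks

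From now on $M=2000$ and $K=21$. Algorithm 1 constructs the network. Its *roles* serve only to define the numbers: the SUs are identical and may sense any channels.

---

**Algorithm 1.** Construction of the network $\mathcal N(\nu)$

*Input:* the tiles, a small rational $q>0$, and a nonzero balanced $\nu$ with entries divisible by six.

1. **Roles.** Every tile is a role. Give each link with $s$ signals $998-s$ new *dummy* ports of its rank. Its two original ports are called *real*, and its 1000 ports and signals form its *core*. For each dummy port, create a hub role with only that port and no signals. For every port, real or dummy, create a *passive* role with only that port.

2. **Types and levels.** Every cell and every port is a channel type $\tau$. Cells have level $r_\tau=3M$, and ports of rank $\rho$ have level $M+\rho$. Complete the ports and signals of each role to a *list* of $M$ distinct types by adding *fillers*, which are new types used in no other list.
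   - For a hub, add a filler of level $M+\rho$ for each rank $\rho$ at which it has no port. Then add fillers with distinct integer levels in $(M+27,3M)$ until there are $M-1$ types.
   - For a link or a passive role, add fillers with distinct levels in $\{1,\dots,M\}$ until there are $M-1$ types.
   - For every role, add one last filler, its *marker*, whose level is minus the sum of the other levels in the list.

3. **Codes.** Give the non-marker types distinct powers of $3M$ as codes $y_\tau$. The code of a marker is minus the sum of the other codes in its list.

4. **Probabilities.** Set
$$P_f=1-q,\qquad P_d=1-q^{15},\qquad \theta_\tau=\tfrac12+z_\tau,\qquad z_\tau=q^7r_\tau+q^{10}y_\tau .$$

5. **Multiplicities.** Extend $\nu$ to the new roles. A dummy hub has the multiplicity of its link. A passive role has four times the multiplicity of the link owning its port. Take $U=\sum_t\nu_t$ SUs, summing over all roles $t$. Take $\frac16\sum_{t\ni\tau}\nu_t$ channels of each type $\tau$, summing over the roles whose lists contain $\tau$.

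---

Channels inherit $r_i$, $y_i$ and $z_i$ from their types. We have $MU=6N$. Each port has as many channels as there are hubs that own it. In the list of a hub, a port of rank $\rho$ lies below exactly
$$n_\rho=M-1-\rho\ge1972$$
types in level.

The codes identify the lists, as in the usual reductions to partition problems:

> (∗) A multiset of $M$ types has code sum zero only if it is a list.

To see this, expand the sum in powers of $3M$. Each coefficient lies in $[-M,M]$, so all coefficients vanish. With $j$ markers, the coefficients add up to $(M-j)-j(M-1)=M(1-j)$. Hence $j=1$, and the other types are those in the list of that marker.

Throughout Sects. 4.2–4.4, the constants in $O(\cdot)$, the positive constants $c$, and the threshold below which $q$ must lie are computable from the tiles. They do not depend on $q$, on $\nu$ or on the policy. We continue to write $|\nu|$ for the number of tiles, so $U,N=O(|\nu|)$.

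Put $f=(q+a)/2$ and $v=1/(1+q^{14})$. Then
$$f_i=f+(q-a)z_i=f(1+O(q^7)).$$
The function $v_i=\theta_i/(\theta_i+q^{14}(1-\theta_i))$ has derivative $(4+O(q))q^{14}$ in $\theta_i$ on the relevant range. Therefore
$$v_i=v+O(q^{21}),\qquad v_i-v_j\ge q^{21}\ \text{ if }r_i>r_j,\qquad v_i-v_j=O(q^{24})\ \text{ if }r_i=r_j. \tag{2}$$

The exponents separate the following effects, which we analyse in turn.

| Effect on throughput | Order | What it enforces |
|---|---|---|
| Uneven degrees | $q^{2}$ | Six SUs on each channel |
| Unbalanced sensing sets | $q^{42}$ | Each SU takes a role |
| Reliability of idle readings | $q^{43}$ | Lower levels are dropped first |
| Two SUs dropping the same channel | $q^{44}$ | Links pair with hubs |
| Information from shared signals | $q^{45}$ | The tiles are assembled |

### 4.3 Structure of an Optimal Policy

Call an SU *greedy* if it always transmits on $\min(K,|Y_u|)$ channels. A greedy SU drops a channel only after at least 22 idle readings, each of which has conditional probability at most $q$. So
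$$x_{ui}(S):=\Pr(i\in D_u\mid S)=O(q^{22})\quad\text{for every }S.$$

Put $h_k=kq(1-q)^{k-1}$. Given $S$ with $S_i=1$, the SUs on channel $i$ transmit there independently, with probabilities $q-x_{ui}$. If $d_i=6$, the probability of exactly one transmission is
$$-\frac{d}{dt}\prod_u(1-tq+tx_{ui})\Big|_{t=1}=h_6-\sum_{j=1}^6\kappa_j\,e_j\big((x_{ui})_u\big),\qquad \kappa_j=(j-6q)(1-q)^{5-j}.$$
Define $J_i(u,u')=\Pr(S_i=1,\ i\in D_u\cap D_{u'})$. If all six SUs are greedy, then
$$R_i=\theta_ih_6-\kappa_1v_i\sum_u\Pr(i\in D_u)-\kappa_2\sum_{u<u'}J_i(u,u')+O(q^{66}), \tag{3}$$
and each $J_i$ is $O(q^{44})$.

We also need the marginal value of a transmission. For $i\in Y$, let
$$m_{ui}(Y)=\mathbb E\big[S_i\big(\mathbb 1[\text{no other SU transmits on }i]-\mathbb 1[\text{exactly one does}]\big)\,\big|\,Y_u=Y\big].$$
Throughput depends on the access function of $u$ only through the expected sum of $m_{ui}(Y_u)$ over its transmissions. Every $Y\subseteq A_u$ has positive probability, so an optimal policy maximizes this sum for every $Y$.

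If $d_i=6$, then $m_{ui}\ge v_i(1-10q)>0$. If, in addition, the other five SUs are greedy, then
$$m_{ui}(Y)=\kappa_1v_i+O(q^{22}). \tag{4}$$

Fix an optimal policy for $\mathcal N(\nu)$. Extra readings can be ignored, so we may assume that every SU senses exactly $M$ channels.

**Lemma 4.** *Every channel has degree six, and every SU is greedy.*

*Proof.* An SU whose channels all have degree six is greedy, because its marginal values are positive. It remains to prove that $b=\sum_i|d_i-6|$ is zero.

The probability of exactly one transmission is multilinear in the transmission probabilities, which lie in $[0,q]$. Hence $R_i\le\theta_iH(d_i)$, where $H(k)=\max_{j\le k}h_j$. The increments
$$H(k+1)-H(k)=q(1-q)^{k-1}\big(1-(k+1)q\big)_+$$
are nonincreasing. They equal $q-10q^2+O(q^3)$ at $k=5$ and $q-12q^2+O(q^3)$ at $k=6$. Since $\theta_i=\frac12+O(q^7)$,
$$R_i\le\theta_ih_6+\tfrac12(q-11q^2)(d_i-6)-\tfrac13q^2|d_i-6|. \tag{5}$$

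Suppose $b>0$. Let $\mathcal U$ be the set of SUs that sense a channel of degree other than six. Then $|\mathcal U|\le7b$. Whenever $d_i>6>d_j$, some SU senses $i$ but not $j$, and we move it from $i$ to $j$. Since the average degree is six, repeating this makes all degrees six, and it moves only SUs in $\mathcal U$. Give every SU in $\mathcal U$ a greedy access function. All SUs are now greedy.

Only the $O(b)$ channels sensed by $\mathcal U$ before or after the change are affected. They include all channels whose degree was not six, so the old values of $d_i-6$ sum to zero over them. By (3), each now earns $\theta_ih_6-O(q^{22})$. By (5), throughput has increased by at least $b(q^2/3-O(q^{22}))>0$, a contradiction. ∎

**Lemma 5.** *For each role $t$, exactly $\nu_t$ SUs sense a set whose types form the list of $t$. No SU drops a channel while transmitting on one of lower level.*

*Proof.* The second claim follows from (2) and (4).

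For the first, let $\varphi(A)=\mathbb E(|Y|-K)_+$ for an SU with sensing set $A$. This is a symmetric multilinear function of $(z_i)_{i\in A}$, so
$$\varphi(A)=\sum_j\beta_j\,e_j\big((z_i)_{i\in A}\big).$$
Here $\beta_j$ is $(q-a)^j$ times the expected $j$th forward difference of $(x-K)_+$ at $x\sim\mathrm{Bin}(M-j,f)$. That difference vanishes unless $x\ge22-j$. Hence every $\beta_j$ is $O(q^{22})$, while
$$\beta_2=(q-a)^2\Pr(\mathrm{Bin}(M-2,f)=20)\ge cq^{22}.$$
Write $z(A)=\sum_{i\in A}z_i$. Using (2), every greedy SU satisfies
$$\mathbb E\sum_{i\in D_u}v_i=v\Big[\beta_0+\sum_{i\in A_u}\big(\beta_1z_i-\tfrac12\beta_2z_i^2\big)+\tfrac12\beta_2\,z(A_u)^2\Big]+O(q^{43}). \tag{6}$$

If the types of $A_u$ form a list, then $z(A_u)=0$. Otherwise the code sum is a nonzero integer by (∗). In that case $|z(A_u)|\ge q^{10}$, whether or not the level sum is zero.

Suppose that $b>0$ SUs do not sense a list. At most $\nu_t$ SUs sense the list of $t$, since the channels of its marker type have total degree $\nu_t$. Assign the missing roles to the $b$ exceptional SUs.

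The channels of type $\tau$ have total degree $\sum_{t\ni\tau}\nu_t$. So the exceptional SUs hold exactly as many places on these channels as their new roles require. Redistribute those places among them, and let them act greedily. No SU receives a channel twice, because the types in a list are distinct.

All degrees are preserved, so the sum over $u$ of the terms in (6) that are additive over channels is unchanged. Only $O(b)$ channels are affected. By (3) and (6), throughput increases by at least $b(cq^{42}-O(q^{43}))>0$, a contradiction. ∎

### 4.4 Throughput of an Optimal Policy

Call a policy *regular* if it satisfies the conclusions of Lemmas 4 and 5. We refer to its SUs by their roles. In a regular policy:

- signals are never dropped, and passive SUs never drop their ports;
- a filler, or a port of a hub, is dropped exactly when it and at least $K$ channels of higher level are sensed idle;
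- a link drops exactly $(|Y\cap\text{core}|-K)_+$ ports, and is free to choose which.

Let $\ell_t$ be the value of $\mathbb E\sum_{i\in D_u}v_i$ for role $t$ under some fixed way of making the last choice. By (2), every SU of role $t$ has value $\ell_t+O(q^{46})$. It remains to evaluate the terms $J_i$ in (3).

For a filler or a port of a hub, $x_{ui}(S)$ is increasing in $S$, since $a<q$. Increasing functions of independent variables have nonnegative covariance (Harris's inequality [15]). So for two such SUs,
$$J_i(u,u')\ge\theta_i\Pr(i\in D_u\mid S_i=1)\Pr(i\in D_{u'}\mid S_i=1), \tag{7}$$
with equality if they share no other channel. For a filler, the right side depends only on its type. Denote it by $j_i$.

For the ports, define
$$\xi_\rho=q\Pr(\mathrm{Bin}(n_\rho,f)\ge K),\qquad \mu=\mathbb E(\mathrm{Bin}(1000,f)-K)_+,\qquad \gamma_\rho=\xi_\rho f^{22}\frac{Kq}{2n_\rho}.$$
We have $\xi_\rho=(2+O(q))\binom{n_\rho}{21}f^{22}$ and $\mu=(1+O(q))\binom{1000}{22}f^{22}$. Also, $\binom{n_\rho}{21}\ge1.9^{21}\binom{1000}{21}$ and $\binom{1000}{22}<45\binom{1000}{21}$. Hence
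$$\xi_\rho\ge20\mu,\qquad cq^{45}\le\gamma_\rho=O(q^{45}). \tag{8}$$

When a link finds a shared signal busy, its hub is slightly less likely to be overloaded. The next lemma measures this effect.

**Lemma 6.** *In a regular policy, let a link $l$ and a hub $u$ sense the same port channel $i$, of rank $\rho$. Let $E_i$ be the set of other channels that they share. Then $E_i$ consists of signals, and it is empty if the port is a dummy. For $Y\ni i$, the probability $p_i(Y)=\Pr(S_i=1,\ i\in D_u\mid Y_l=Y)$ satisfies*
$$p_i(Y)=\xi_\rho\Big(1-|E_i|\frac{Kq}{2n_\rho}+O(q^2)\Big)\quad\text{if }Y\cap E_i=\emptyset,$$
*and $p_i(Y)\ge\xi_\rho$ otherwise.*

*Proof.* Each filler belongs to one role. All ports of $l$ have rank $\rho$, and $u$ has only one port of that rank. Dummy hubs have no signals. This proves the claims about $E_i$.

Given $Y_l=Y$, the channels remain independent. Channel $i$ is idle and sensed idle by $u$ with probability $v_iq=q(1+O(q^{14}))$. Each of the $n_\rho$ higher channels $j$ of $u$, which include $E_i$, is sensed idle by $u$ with some probability $ft_j$. By Bayes' rule,
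$$t_j=\begin{cases}1+O(q^7),&j\notin E_i,\\ 1-q/2+O(q^2),&j\in E_i\setminus Y,\\ 2+O(q),&j\in E_i\cap Y.\end{cases}$$
The middle case uses the posterior idle probability $\theta_j(1-q)/(1-f_j)=\frac12(1-q/2+O(q^2))$.

By inclusion–exclusion, at least $K$ of these readings are idle with probability $f^K\big(e_K(t)+f\,\Psi(t,f)\big)$, for a fixed polynomial $\Psi$. At $t=(1,\dots,1)$ this probability is $\xi_\rho/q$, and each partial derivative of $e_K$ is $K/n_\rho$ times $e_K$. Taylor expansion gives the first formula.

If $Y$ meets $E_i$, then $e_K(t)\ge(1+K/n_\rho-O(q))\,e_K(1,\dots,1)$, which gives the second. ∎

Suppose that a hub $u_i$ has been chosen on each port channel $i$ of a link $l$. Call an observation $Y$ of $l$ *basic* if it is a 22-element subset of the core. At a basic observation, $l$ drops exactly one port $i$. The *score* of the observation is $|E_i|$ if $Y\cap E_i=\emptyset$, and zero otherwise. Let $\Gamma_l$ be the sum of the scores of all basic observations.

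Each basic observation has probability $f^{22}(1+O(q))$. The other observations at which a port is dropped have total probability $O(q^{23})$, and on them $p_i\ge\xi_\rho(1-O(q))$. The expected number of dropped ports is $\mu(1+O(q^7))$. Lemma 6 therefore gives
$$\sum_{\text{ports }i}J_i(l,u_i)=\mathbb E\sum_{\text{ports }i\in D_l}p_i(Y_l)\ \ge\ \xi_\rho\mu-\gamma_\rho\Gamma_l-O(q^{46}). \tag{9}$$
If $l$ drops real ports only at basic observations containing no signal, then (9) is an equality up to $O(q^{46})$.

For a link with $s$ signals, put
$$G_l=s\Big[\binom{1000-s}{22}-\binom{998-s}{22}\Big].$$
This is $s$ times the number of basic observations that contain a real port and no signal. Define the target throughput
$$Q(\nu)=h_6\sum_i\theta_i-\kappa_1\sum_t\nu_t\ell_t-\kappa_2\Big[15\sum_{\text{filler channels }i}j_i+\sum_{\text{link roles }l}\nu_l\big(\xi_{\rho(l)}\mu-\gamma_{\rho(l)}G_l\big)\Big], \tag{10}$$
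where $\rho(l)$ is the rank of $l$. The function $Q$ is linear in $\nu$, with computable rational coefficients.

**Lemma 7.** *There is an assembly of $\nu$ whose number $b$ of unattached links satisfies*
$$V(\mathcal N(\nu))\le Q(\nu)-cq^{45}b+O(q^{46})|\nu|.$$

*Proof.* Take the optimal policy of Sect. 4.3, which is regular. On each port channel that has a hub, choose one. Say that a link *uses* a port channel if it drops that channel at some basic observation.

Consider a link whose port channels all have hubs. Call it *matched* if it uses both real ports and shares all its $s$ signals with each of the two chosen hubs. A matched link has $\Gamma_l\le G_l$.

Each port lies in $\binom{999}{21}$ basic observations. So an unmatched link has $\Gamma_l\le(2s-1)\binom{999}{21}$. On the other hand,
$$G_l\ge2s\binom{998-s}{21}\ge2s\Big(1-\frac{21(s+1)}{999}\Big)\binom{999}{21}>(2s-1)\binom{999}{21},$$
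because $42s(s+1)\le840$. Hence an unmatched link has $\Gamma_l\le G_l-1$.

We now distribute the nonnegative terms $J_i$ on port channels among the links. Each link will receive at least $\xi_\rho\mu-\gamma_\rho G_l-O(q^{46})$, and each link in cases 1–3 will receive an additional $\gamma_\rho$. A link is placed in the first case that applies.

1. *One of its port channels has no hub.* A port has as many channels as hubs. So the pairs of hubs sharing a channel of that type are at least as numerous as its channels without a hub. By (7) and (8), each such pair contributes at least $(\frac12-O(q))\xi_\rho^2\ge6\xi_\rho\mu$. This provides $\xi_\rho\mu$ for each of the at most six links on a channel without a hub. That suffices, since $G_l\ge1$.

2. *It uses a channel that another link also uses.* With probability at least $3^{-2M}$, all channels of the two links are idle. Given this, each makes the relevant basic observation with probability $q^{22}(1-q)^{M-22}$, independently. So their term $J_i$ is at least $cq^{44}\ge6\gamma_\rho$. It provides the additional amount for all links on that channel, and (9) provides the rest.

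3. *It is unmatched.* Apply (9) with $\Gamma_l\le G_l-1$.

4. *It is matched.* Apply (9) with $\Gamma_l\le G_l$.

Let $b$ be the number of links in cases 1–3. Summing (3), with (7) for the fillers, gives the stated inequality.

Attach each link of case 4 to the chosen hubs on its real ports. No hub port is used twice, since two links attached to it would use the same channel. A link and a hub attached to it share their channel of type $\sigma$ whenever both have signal $\sigma$. Thus all tiles in a component for $\sigma$ sense one channel, which has degree six. So this is an assembly. ∎

**Lemma 8.** *If $\nu$ has a perfect assembly, then $U\,C(\mathcal N(\nu))\ge Q(\nu)-O(q^{46})|\nu|$.*

*Proof.* Take $n$ copies of the assembly. We construct a regular policy for $n\mathcal N(\nu)=\mathcal N(n\nu)$.

For each cell $\sigma$, give each six-tile component its own channel of type $\sigma$. Give each port channel to one link, its hub and four passive SUs. For a dummy port, the hub is a dummy hub used only there.

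For each filler type, independently partition the SUs of its role into groups of six uniformly at random, and give each group one channel. Two SUs on a filler channel then share another channel with probability $O(1/n)$. So we can fix the partitions so that (7) is an equality for all but $o(n)$ pairs on filler channels.

At a basic observation with a real port and no signal, a link drops a real port. At all other observations, the only ports it drops are dummies. Enough dummies are available, because at most $6\le K$ channels of the core are not dummies.

Then $\Gamma_l=G_l$, and (9) is an equality up to $O(q^{46})$. By (3), the throughput is at least $nQ(\nu)-O(q^{46})n|\nu|-o(n)$. Divide by $n$ and let $n\to\infty$. ∎

### 4.5 Uncomputability of the Capacity

Lemmas 3, 7 and 8 now give the main result.

**Theorem 2.** *Let $M=2000$ and $K=21$. No algorithm, given $U$, rational idle probabilities $\theta_1,\dots,\theta_N$, rationals $0<P_f<P_d<1$ and a rational $\eta>0$, always returns $C(\mathcal N)$ to within $\eta$. This approximation problem is Turing equivalent to the halting problem.*

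*Proof.* Given a Turing machine, construct the tiles. If there is no nonzero balanced vector, which linear programming decides, the machine does not halt by Lemma 3. Otherwise put
$$\Phi(\nu)=U\,C(\mathcal N(\nu))-Q(\nu).$$
Since $\Phi(n\nu)=n\Phi(\nu)$, this function extends by scaling to all rational balanced vectors. Let $\Phi^*$ be its supremum over those with $|\nu|=1$.

If the machine halts, Lemmas 3 and 8 give $\Phi^*\ge-O(q^{46})$. If it does not, Lemmas 3 and 7, applied to all multiples of $\nu$, give
$$\Phi^*\le-c\delta'q^{45}+O(q^{46}).$$
All constants are computable. So we can compute rationals $q,\varepsilon>0$ such that $\Phi^*\ge-\varepsilon$ in the first case and $\Phi^*\le-4\varepsilon$ in the second.

The balanced vectors with $|\nu|=1$ form a rational polytope. By Lemma 1 and the linearity of $Q$, the function $\Phi$ is Lipschitz on its rational points, with a computable constant. An algorithm approximating $C$, run on a sufficiently fine finite net, would therefore give $\Phi^*$ to within $\varepsilon$. This would decide whether the machine halts.

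Conversely, by Lemma 1, $C(\mathcal N)$ is the supremum of a bounded computable sequence of rationals. A halting oracle can therefore approximate it. ∎

Consequently, for these $M$ and $K$, any family of genie-aided rules whose limiting throughput is computable falls short of $C$ on some network. By Theorem 1, this applies to the best sparse policies. On all large multiples of that network, a learning policy that converges to such a rule has regret linear in time against the true optimum.

Finally, we ask how many SUs must be coordinated. A *cluster* of a policy is a connected component of the graph that joins two SUs when they sense a common channel. The finiteness part of the next theorem adapts Alon's compactness argument for bounded-degree graphs [14, Proposition 5.9]. The second part parallels [11].

**Theorem 3.** *Fix $M$ and $K$. For each $\eta>0$ there is a least integer $n(\eta)\ge1$ such that every network, with any $P_d$ and $P_f$, has a policy with throughput at least $V-\eta U$ whose clusters have at most $n(\eta)$ SUs. For $M=2000$ and $K=21$, no computable function of $k$ bounds $n(1/k)$ from above.*

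*Proof.* In this proof the constants depend only on $M$ and $K$. Delete the channels that an optimal policy does not sense, so that $N\le MU$. Round all probabilities down to multiples of a small $\varepsilon$. Under the natural coupling, the states and readings of the channels of a given SU change with probability $O(\varepsilon)$. So the throughput of every policy changes by $O(\varepsilon)U$.

Describe a rounded network by $P_d$, $P_f$, the value $V/U$, and the number of channels per SU with each idle probability. These descriptions form a bounded set in a finite-dimensional space. Hence there are finitely many representative networks such that each description is within $\ell_1$-distance $\varepsilon$ of that of a representative with the same $P_d$ and $P_f$. Let $n_0$ be the largest number of SUs in a representative.

If $U\le n_0/\varepsilon$, use an optimal policy. Otherwise, let the representative have $U'$ SUs, and run $\lfloor U/U'\rfloor$ disjoint copies of its optimal policy. The remaining SUs sense nothing. At most $\varepsilon U$ of the required channels are missing. Remove them as in Lemma 1, which does not enlarge any cluster. The total loss is $O(\varepsilon)U$, so $n(\eta)$ is finite.

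Now suppose that we know an integer $n\ge n(\eta)$. List all networks with at most $n$ SUs and at most $nM$ channels whose idle probabilities occur in $\mathcal N$. Compute $V$ for each by exhaustive search. Solve the linear program that packs them fractionally into $\mathcal N$ with the largest total value.

By superadditivity, the optimum is at most $UC(\mathcal N)$. By the definition of $n(\eta)$, it is at least $V(j\mathcal N)/j-\eta U$ for every $j$. It therefore determines $C(\mathcal N)$ to within $\eta$. A computable bound on $n(1/k)$ would contradict Theorem 2. ∎

## 5 Numerical Example

Overlap already matters in very small networks. Let $U=2$, $M=3$, $K=1$ and
$$\theta=(0.9,\,0.8,\,0.7,\,0.6,\,0.2,\,0.1),$$
with perfect sensing. In Table 1, each SU transmits on the first idle channel in its order.

**Table 1.** Exact throughput of three policies.

| Policy | SU 1 | SU 2 | Throughput |
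|---|---|---|---|
| Rule of [1, Lemma 3] | 1, 5, 6 | 2, 3, 4 | $2-0.072-0.024=1.904$ |
| Other disjoint sets | 1, 4, 6 | 2, 3, 5 | $2-0.036-0.048=1.916$ |
| Two shared channels | 1, 4, 3 | 2, 3, 4 | $2-0.26\cdot0.12-0.02\cdot0.58\cdot2=1.9456$ |

In the last row, one unit is lost when exactly one of channels 1 and 2 is busy and both shared channels are busy. Two units are lost when channels 1 and 2 are both busy and at least one shared channel is busy. By continuity, the ordering of the three policies persists for small positive sensing errors.

## 6 Conclusion

For $M=2000$ and $K=21$, no algorithm approximates the capacity of distributed sensing and access for all networks, although the SUs are identical and the channels are independent and memoryless. The obstruction requires pairs of SUs that sense two or more common channels. Without such pairs, linear programs approximate the capacity to any accuracy.

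Our instances use a false-alarm probability close to one, and they rely on the rule that only channels sensed idle may be accessed. It remains open whether the capacity is computable for $K=1$, or for a fixed sensor with small error probabilities.
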